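# On the Covariance Information in Random Feature Maps of High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Couillet sorted activation functions into mean-oriented, covariance-oriented and balanced ones, according to the spectrum of the random feature Gram matrix. We ask whether this classification also describes the information that the features contain. For the shape of the covariances, we find that the order is reversed. Two $p$-dimensional Gaussian classes that differ only in this shape can be clustered from order $\sqrt p$ features of any mean-oriented or balanced activation. With an even activation, such as the covariance-oriented $|t|$ or $\cos t$, no method can do so with fewer than order $p$ features. We compute the limiting Bayes error on both scales and locate the clustering threshold, which a spectral method attains. For even activations, the sharp results hold below an explicit width.

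## 1. Introduction

A random feature map replaces a data vector $x\in\mathbb R^p$ by the $n$ numbers $\sigma(Wx)$, where $W$ is Gaussian. The choice of $\sigma$ decides which statistics of the data remain usable. Liao & Couillet (2018) showed that, for Gaussian mixtures, the average Gram matrix $\Phi$ depends on $\sigma$ through three scalars $d_0,d_1,d_2$. Class means enter through $d_1$ and class covariances through $d_2$. They therefore call $\mathrm{sign}$ and $\mathrm{erf}$ *mean-oriented*, $|t|$, $\cos t$ and $e^{-t^2/2}$ *covariance-oriented*, and ReLU *balanced*.

Later work has refined this picture. Tiomoko Ali et al. (2022) treat general activations, and Wang et al. (2024) locate the outliers of the Gram matrix at finite width. For XOR mixtures, Cranston et al. (2026) find that informative outliers require a nonzero second Hermite coefficient. Ghorbani et al. (2019) compute the risk of linear readouts for classes that differ in covariance. Each of these works concerns one prescribed use of the features. Covariance discrimination has also been studied for kernels on the raw data (Cohen-Steiner & de Vitis, 2019; Kammoun & Couillet, 2023) and for linear projections (Reboredo et al., 2016; Lartigue & Mukherjee, 2022).

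When the Gram matrix misses a statistic, has the activation destroyed it, or has the Gram matrix only failed to read it? To our knowledge, this question has not been studied. We answer it for the shape of the covariances, with lower bounds valid for all procedures.

Our contribution has two parts. First, we compute the Bayes error of an oracle that knows $W$ and both covariances. It becomes nontrivial at $n\asymp\sqrt p$ for mean-oriented and balanced activations, but only at $n\asymp p$ for even ones. Second, we determine the width at which unsupervised clustering becomes possible. For sign features, it is reached by squaring the entries of the Gram matrix before taking its leading eigenvector.

The proofs build on several known ideas. For one sample, we use the second moment computation of Mondelli & Montanari (2019) and signed cycles, as in Banerjee & Ma (2018). For many samples, we use a second moment argument in the style of Banks et al. (2018). The main new step shows that the cycles, which help the oracle, cannot be learned from $O(p)$ samples. Transforming the entries before a spectral method follows Lesieur et al. (2015) and Perry et al. (2018).

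*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. We write $\xi$ for a standard Gaussian variable, $\mathcal Q(t)=\mathbb P(\xi>t)$, and $h_j$ for the orthonormal Hermite polynomials. The centering matrix is $P=I_T-\frac1T\mathbf 1\mathbf 1^{\mathsf T}$.

Section 2 introduces the model and Section 3 states the results. Section 4 evaluates them on an example, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Problem Statement and Preliminaries

Let $y_1,\dots,y_T$ be independent uniform signs. Given the signs, the data are independent with
$$x_i\sim\mathcal N(0,C_{y_i}/p),\qquad C_a=I_p+a\Delta .$$
Let $W\in\mathbb R^{n\times p}$ be an independent standard Gaussian matrix and let $\sigma$ be any Borel function. The features are $z_i=\sigma(Wx_i)$, with $\Sigma=[z_1,\dots,z_T]$ and $G=\frac1n\Sigma^{\mathsf T}\Sigma$.

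**Assumption 1 (Data).** As $T\to\infty$:

1. $p/T\to c_0\in(0,\infty)$;
2. $\Delta=O\Delta_*O^{\mathsf T}$, where $\Delta_*$ is deterministic and symmetric, and $O$ is uniform on $SO(p)$;
3. $\operatorname{tr}\Delta_*=0$, $\sup_p\|\Delta_*\|<1$ and $\frac1p\operatorname{tr}\Delta_*^2\to s>0$.

The rotation expresses that the eigenvectors of $\Delta$ are unknown. It does not affect the law of $\Sigma$. In the terms of Liao and Couillet, $\tau=1$, the means and traces of the classes agree, and only the shape matrix $\mathbf S$ separates them.

The activation will enter through
$$\lambda_j=\mathbb E\Big[\mathbb E\big[h_j(\xi)\mid\sigma(\xi)\big]^2\Big]\in[0,1].$$
These coefficients also define the generative exponent of Damian et al. (2024). By the Cauchy–Schwarz inequality,
$$\lambda_1\ge \frac{d_1}{d_0+d_1},\qquad \lambda_2\ge\frac{2d_2}{d_0+d_1}.$$
Hence every mean-oriented or balanced activation has $\lambda_1>0$. The three covariance-oriented activations above are even, so they have $\lambda_1=0<\lambda_2$.

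**Assumption 2 (Width).** One of the two regimes of Table 1 holds, with $\kappa,\alpha\in(0,\infty)$.

*Table 1. The two regimes and their constants.*

| | Regime I | Regime II |
|---|---|---|
| activation | $\lambda_1>0$ | $\sigma$ even, $\lambda_2>0$ |
| width | $n/\sqrt p\to\kappa$ | $n/p\to\alpha$ |
| $(h,\lambda)$ | $(h_1,\lambda_1)$ | $(h_2,\lambda_2)$ |
| signal $\theta$ | $\lambda_1^2\kappa^2s/2$ | $\lambda_2\alpha s$ |
| aspect ratio $\gamma$ | $\kappa^2c_0/2$ | $\alpha c_0$ |
| $\Theta=\theta^2/\gamma$ | $\lambda_1^4\kappa^2s^2/(2c_0)$ | $\lambda_2^2\alpha s^2/c_0$ |

We also set $\alpha_*=1/(2+2s)$ and define $v$ by
$$v(\sigma(\xi))=\lambda^{-1/2}\,\mathbb E[h(\xi)\mid\sigma(\xi)].$$

The two scales have a simple origin. Given $W$, the vector $Wx$ has covariance $WW^{\mathsf T}/p\pm W\Delta W^{\mathsf T}/p$. Each entry therefore carries a class signal of size $p^{-1/2}$. The sums of the features, which are what the Gram matrix reads, reflect only the $n$ variances. The $n^2/2$ correlations carry far more information. They survive to first order when $\lambda_1>0$, and an even activation erases them to that order.

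## 3. Main Results

Let $\nu_\pm$ be the law of $z_i$ given $W$, $\Delta$ and $y_i=\pm1$. The smallest error of a classifier that knows $W$ and $\Delta$ is $\mathcal E=\frac12\big(1-\mathrm{TV}(\nu_+,\nu_-)\big)$.

**Theorem 1 (Oracle error).** Let Assumptions 1 and 2 hold. Then, in probability,
$$\mathcal E\to\mathcal Q\Big(\lambda_1\kappa\sqrt{s/2}\Big)\qquad\text{in Regime I},$$
$$\mathcal E\to\mathcal Q\left(\frac12\sqrt{\log\frac{1-2\lambda_2\alpha(1-s)}{1-2\lambda_2\alpha(1+s)}}\right)\qquad\text{in Regime II with }\alpha<\alpha_*.$$
If $\lambda_2=1$ and $\alpha\ge\alpha_*$ in Regime II, then $\mathcal E\to0$.

For $|t|$, $t^2$ and $e^{-t^2/2}$ we have $\lambda_2=1$, so the theorem covers every $\alpha$. The next two results concern clustering, where neither $\Delta$ nor any label is given.

**Theorem 2 (Impossibility).** Let Assumptions 1 and 2 hold, with $\alpha<\alpha_*$ in Regime II. If $\Theta<1$, then every unit vector $\hat y=\hat y(\Sigma,W,\Delta_*)\in\mathbb R^T$ satisfies $\hat y^{\mathsf T}y/\sqrt T\to0$ in probability.

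To attain this bound, put $v_{ki}=v(\Sigma_{ki})$. Let $F$ be the matrix whose $i$-th column is
$$(v_{ki}v_{li})_{k<l}\ \text{ in Regime I},\qquad \Big(v_{ki}-\tfrac1n\textstyle\sum_lv_{li}\Big)_{k\le n}\ \text{ in Regime II}.$$
It depends on neither $W$ nor $\Delta$.

**Theorem 3 (Optimal spectral method).** Let Assumptions 1 and 2 hold with $\Theta>1$. Then the leading unit eigenvector $\hat y$ of $PF^{\mathsf T}FP$ satisfies, in probability,
$$\frac{(\hat y^{\mathsf T}y)^2}{T}\to\frac{\theta}{1+\theta}\Big(1-\frac1\Theta\Big).$$

The width at which clustering becomes possible is therefore
$$n_*=\frac{\sqrt2\,p}{\lambda_1^2\,s\sqrt T}\quad\text{if }\lambda_1>0,\qquad\qquad n_*=\frac{p^2}{\lambda_2^2\,s^2\,T}\quad\text{if $\sigma$ is even}.\tag{1}$$
The second formula is the exact threshold when its value is below $\alpha_*p$. Otherwise our results place the threshold between $\alpha_*p$ and that value. In all cases it is of order $p$.

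The reversal does not depend on the symmetry of the model. It persists under the growth rates of Liao and Couillet.

**Corollary 1 (General classes).** Consider two classes $\mathcal N(\mu_a/\sqrt p,C_a/p)$, $a=1,2$, with $\|\mu_a\|=O(1)$ and $\operatorname{tr}C_a=p+O(\sqrt p)$. Suppose that the spectra of the $C_a$ stay in a compact subset of $(0,\infty)$. Then, in probability:

- if $\sigma$ is even and $n=o(p)$, the oracle error tends to $1/2$;
- if $\lambda_1>0$, $n/\sqrt p\to\infty$ and $\liminf\frac1p\operatorname{tr}(C_1-C_2)^2>0$, it tends to $0$.

**Remark 1 (Squaring the Gram matrix).** For $\sigma=\mathrm{sign}$ we have $PF^{\mathsf T}FP=\frac{n^2}{2}P(G\circ G)P$, where $\circ$ is the entrywise product. The covariances leave no trace in the equivalent of $\Phi$ found by Liao and Couillet, since $d_2=0$. Yet the entrywise square of $G$ reaches the information-theoretic threshold.

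**Remark 2 (The role of $d_0$).** The proof of Theorem 3 applies to any standardized transform of the features with finite moments. One then replaces $\lambda$ by the squared correlation of that transform with $h$. If an even $\sigma$ is merely standardized, $\lambda_2$ becomes $2d_2/d_0$. Thus $d_0$, a harmless shift at infinite width, enters the required width quadratically.

**Remark 3 (Information that cannot be learned).** In Regime II, the logarithm of Theorem 1 is a sum over cycles of length $\ell=1,2,\dots$ among the features. The oracle uses all of them, and their sum diverges at $\alpha_*$ when $\lambda_2=1$. The clustering threshold depends only on $\ell=1$. For isotropic data, $\alpha_*$ reduces to the weak recovery threshold $1/2$ of real phase retrieval (Mondelli & Montanari, 2019).

## 4. Numerical Illustration

Table 2 evaluates the limiting formulas at $p=10^4$, $T=16p$ and $s=1/2$. These are not simulations. Here $\alpha_*p\approx3333$, so all the widths shown lie in the range where (1) is sharp.

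*Table 2. Critical width and oracle error.*

| type | $\sigma(t)$ | coefficient | $n_*$ | $\mathcal E$ at $n=200$ |
|---|---|---|---|---|
| mean-oriented | $t$, $\mathrm{erf}(t)$ | $\lambda_1=1$ | 71 | 0.16 |
| mean-oriented | $\mathrm{sign}(t)$, $1_{t>0}$ | $\lambda_1=2/\pi$ | 174 | 0.26 |
| balanced | ReLU | $\lambda_1=1/2+1/\pi$ | 106 | 0.21 |
| covariance-oriented | $\lvert t\rvert$, $e^{-t^2/2}$ | $\lambda_2=1$ | 2500 | 0.46 |

## 5. Conclusion

The orientation of an activation describes what the Gram matrix reads from the features. Even activations expose covariance shape to that matrix, but they retain much less of it than mean-oriented activations do.

We have not determined the exact clustering threshold for even activations when the value in (1) exceeds $\alpha_*p$. In that range, phase retrieval may offer a better route. Sharp constants for more general mixtures, and non-even activations with $\lambda_1=0$, also remain open.

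---

# Supplementary Material

The letters $K,c$ denote positive constants that may change from line to line. Besides textbook inequalities, we use the following results.

- **(T1)** (Nualart & Peccati; Peccati & Tudor.) Homogeneous multilinear forms in independent standard Gaussians have nonnegative fourth cumulants. Finitely many such forms of fixed degrees, with converging covariances and vanishing fourth cumulants, are asymptotically jointly Gaussian.
- **(T2)** (Mossel et al.) Consider multilinear polynomials of bounded degree and variance whose largest influence tends to zero. Their limit law is unchanged if the Gaussian inputs are replaced by i.i.d. standardized inputs with bounded third moments.
- **(T3)** (Gromov & Milman.) In $SO(p)$ or $SO(p)^2$ with the Frobenius metric, the $t$-neighborhood of a set of measure at least $1/2$ has measure at least $1-2e^{-cpt^2}$.

## A. The Likelihood Ratio of One Sample

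Put $\psi=v\circ\sigma$. The variable $\psi(\xi)$ is centered, has unit variance, and has all moments by Jensen's inequality. As $r\to1$, the likelihood ratio of $\mathcal N(0,r^2)$ to $\mathcal N(0,1)$ is $1+O(|r-1|)$ in $L^2$. Hence the moments of $\psi(r\xi)$ converge to those of $\psi(\xi)$, and
$$\bar\psi_r:=\mathbb E\psi(r\xi)=O(|r-1|),\qquad \beta_r:=\mathbb E[\psi(r\xi)h(\xi)]\to\sqrt\lambda .$$
The coefficient $\lambda_j(r)$ of the activation $\sigma(r\,\cdot)$ tends to $\lambda_j$. Indeed, after truncating $h_j$, it has the form $\int(d\pi'/d\pi)^2d\pi$, where $|\pi'|\le K\pi$ and both measures are continuous in $r$ for total variation.

Call a sequence of symmetric matrices $C$ *admissible* if $\operatorname{tr}C=p$ and its spectrum stays in a compact subset of $(0,\infty)$. Write
$$A^C=WCW^{\mathsf T}/p-I_n,\qquad S(C,C')=\lim\tfrac1p\operatorname{tr}CC',$$
passing to subsequences if necessary.

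In Regime I, define
$$Y_1^C(u)=\lambda_1\sum_{k<l}A^C_{kl}u_ku_l,\qquad V_1(S)=\lambda_1^2\kappa^2S/2,$$
and set $Y_\ell=V_\ell=0$ for $\ell\ge2$. In Regime II, define
$$Y_\ell^C(u)=\frac{(2\lambda_2)^{\ell/2}}{2\ell}\sum_{k_1,\dots,k_\ell\text{ distinct}}A^C_{k_1k_2}\cdots A^C_{k_\ell k_1}\,u_{k_1}\cdots u_{k_\ell},\qquad V_\ell(S)=\frac{(2\lambda_2\alpha S)^\ell}{2\ell}.$$
For $\ell=2$, the coefficient $(A^C_{kl})^2$ is centered by subtracting $\operatorname{tr}C^2/p^2$.

Let $Y^C=\sum_{\ell\le D}Y_\ell^C$ for a fixed $D$, and let $V_{\le D}=\sum_{\ell\le D}V_\ell$ and $V=\sum_\ell V_\ell$. In Regime II, $V(S)=-\frac12\log(1-2\lambda_2\alpha S)$.

**Lemma 1.** Let the $u_k$ be i.i.d. and independent of $W$, with mean zero, variance tending to one and bounded moments.

1. The $Y_\ell^C(u)$ converge jointly, with all moments, to centered Gaussians with covariances $\delta_{\ell\ell'}V_\ell(S(C,C'))$.
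2. Let $Y^{[j]}$ be the part of the expansion of $(Y^C)^j$ in which no index is repeated. Let $\mathrm{He}_j$ be the monic Hermite polynomial for the variance $V_{\le D}(S(C,C))$. Then $Y^{[j]}-\mathrm{He}_j(Y^C)\to0$ in $L^2$.
3. If $b=O(n^{-1/2})$, then $Y^C_\ell(u+b\mathbf 1)-Y^C_\ell(u)\to0$ in $L^2$.

*Proof.* On any fixed set of indices, the variables $\sqrt pA^C_{kl}$ converge with all moments to centered Gaussians. The limits are independent for different pairs $\{k,l\}$ and have covariances $(1+\delta_{kl})S(C,C')$. Consequently, in both regimes, a monomial of degree $d$ in $u$ has a coefficient of order $n^{-d/2}$.

Expand a product of the $Y$'s and group the terms by their pattern of equal indices. An index that appears once gives zero. Patterns in which an index appears three or more times contribute $O(n^{-1/2})$. So every index may be assumed to lie in exactly two factors.

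View each factor as a graph: an edge, a loop or a cycle. Its weight on each pair $\{k,l\}$ is centered, so in the limit every edge must be shared with another factor. Two factors with a common index then share all edges at that index, and they coincide by connectedness. This is Wick's formula. Counting the graphs gives the stated covariances and proves (1).

A factor $Y^{[j]}$ forbids pairings inside itself. This is the diagram formula for Hermite polynomials. Therefore $\mathbb E(Y^{[j]})^2$, $\mathbb E[Y^{[j]}\mathrm{He}_j(Y^C)]$ and $\mathbb E\,\mathrm{He}_j(Y^C)^2$ have the same limit, which proves (2).

For (3), an index that appears once now contributes $nb=O(n^{1/2})$, so all patterns remain $O(1)$. A pattern with such an index has an unshared edge, and it vanishes in the limit. The second moments and the cross moment thus have the same limit. ∎

Now let $x\sim\mathcal N(0,C/p)$ with $C$ admissible, and put $z=\sigma(Wx)$ and $S=S(C,C)$. We condition on some norms of $x$ to keep a second moment finite.

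Cut the spectrum of $C$ into intervals of length $p^{-2/3}$. This gives $J=O(p^{2/3})$ nonzero spectral subspaces, with dimensions $p_j$ and mean eigenvalues $\bar c_j$. Let $r_j$ be the norm of the projection of $x$ on the $j$-th subspace. Put $\mathbf r=(r_j)_j$, $r=\|x\|$ and $\hat x=x/r$. Call $\mathbf r$ *typical* if
$$|pr_j^2-p_j\bar c_j|\le\sqrt{p_j}\log^2p\quad\text{for all }j.$$
By Bernstein's inequality, this fails with probability at most $e^{-c\log^2p}$.

Put $\omega_j=r_j^2/r^2$ and $\varsigma=\sum_j\omega_j^2/p_j$. Since $J\log^4p=o(p)$, uniformly over typical $\mathbf r$,
$$r\to1,\qquad p\varsigma\to S,\qquad\hat x^{\mathsf T}C\hat x\to S.$$
Let $\mathbb P_{\mathbf r}$ be the law of $(W,z)$ given $\mathbf r$, and let $\mathbb Q_r$ be the product of its two marginals. Under $\mathbb Q_r$, the $z_k$ are i.i.d. copies of $\sigma(r\xi)$.

**Lemma 2.** Suppose that $n/\sqrt p\to\kappa$, or that $\sigma$ is even and $n/p\to\alpha\in[0,1/(2S))$. Along any typical sequence $\mathbf r$, the density $L=d\mathbb P_{\mathbf r}/d\mathbb Q_r$ exists for large $p$, and $\limsup\mathbb E_{\mathbb Q_r}L^2\le e^{V(S)}$.

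*Proof.* **Reduction to an overlap.** Let $\rho=\hat x^{\mathsf T}\hat x'$ for two independent copies given $\mathbf r$, and let $f(\rho)=\sum_{j\ge0}\lambda_j(r)\rho^j$. We claim that
$$\mathbb E_{\mathbb Q_r}L^2\le\mathbb Ef(\rho)^n.\tag{2}$$
Replace $w_k^{\mathsf T}\hat x$ by $t\,w_k^{\mathsf T}\hat x+\sqrt{1-t^2}\,\xi_k$, with $t<1$ and independent noise $\xi_k$. By Mehler's formula, given $\hat x$, the pair $(w_k,z_k)$ has density
$$\sum_jt^j\,\mathbb E[h_j(\xi)\mid\sigma(r\xi)=z_k]\;h_j(w_k^{\mathsf T}\hat x).$$
The second moment for this smoothed model is therefore $\mathbb Ef(t^2\rho)^n$. In particular $f\ge0$. As $t\uparrow1$, the smoothed laws converge on products of bounded test functions. Weak compactness in $L^2$ and dominated convergence then give (2), with domination provided by (4) below.

**Reduction to spheres.** Given $\mathbf r$, the directions of the projections of $x$ are independent. The $j$-th one has density proportional to $\exp\big(-\frac p2r_j^2\,e^{\mathsf T}(C^{-1}-\bar c_j^{-1}I)e\big)$ on its unit sphere. The exponent is $Kp_jp^{-2/3}\log^2p$-Lipschitz in $e$. By concentration on the sphere, it is subgaussian with variance proxy $Kp_jp^{-4/3}\log^4p$. These proxies sum to $o(1)$. So the joint density with respect to independent uniform directions has $L^q$ norm tending to one, for every $q$.

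By Hölder's inequality, it suffices to prove that, for uniform directions,
$$\limsup_{q\downarrow1}\limsup_p\mathbb Ef(\rho)^{qn}\le e^{V(S)}.$$

**Two estimates.** Now $\rho=\sum_j\omega_j\rho_j$, where the $\rho_j$ are independent and $\rho_j$ is a coordinate of a uniform unit vector in $\mathbb R^{p_j}$. Since $\mathbb Ee^{t\rho_j}\le e^{t^2/(2p_j)}$,
$$\mathbb Ee^{t\rho}\le e^{\varsigma t^2/2},\qquad\mathbb Ee^{t\rho^2}\le(1-2t\varsigma)^{-1/2}\quad(0\le 2t\varsigma<1).\tag{3}$$
We also claim that
$$\limsup2t\varsigma<1\quad\Longrightarrow\quad\mathbb E(1-\rho^2)^{-t}\le e^{o(p)}.\tag{4}$$
The subspaces with $p_j\le p^{1/6}$ have total weight $\omega_0=o(1)$. By convexity, $1-\rho^2\ge(1-\omega_0)(1-\bar\rho^2)$, where $\bar\rho$ is the weighted average over the other subspaces. We may therefore discard them at a cost $e^{o(p)}$.

For each $k\ge1$, the Jensen and Cauchy–Schwarz inequalities give
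$$\rho^{2k}\le\Big(\sum_j\omega_j|\rho_j|^k\Big)^2\le\varsigma\sum_jp_j\rho_j^{2k}.$$
Divide by $k$ and sum over $k$ to obtain
$$(1-\rho^2)^{-t}\le\prod_j(1-\rho_j^2)^{-t\varsigma p_j}.$$
The density of $\rho_j$ is proportional to $(1-\rho_j^2)^{(p_j-3)/2}$, so each factor has bounded expectation. The product has expectation at most $K^J=e^{o(p)}$, which proves (4).

**Conclusion.** We always have $f(\rho)\le2/(1-\rho^2)$, and $f(\rho)\le1/(1-\rho^2)$ if $\sigma$ is even. Fix $\delta\le1/2$. By (3), the event $|\rho|>\delta$ has probability at most $e^{-cp}$. By (4) and Hölder's inequality, its contribution vanishes for $q$ close to one.

For $|\rho|\le\delta$, we have $f(\rho)\le\exp(\lambda_1(r)\rho+2\rho^2)$ in the first case, and $f(\rho)\le\exp((\lambda_2(r)+2\delta^2)\rho^2)$ in the even case. Apply (3), using Hölder's inequality in the first case to separate the two terms. Then let $q\downarrow1$ and $\delta\downarrow0$. ∎

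**Lemma 3.** Let Assumption 2 hold, with $2\alpha S<1$ in Regime II.

1. The mutual information satisfies $\limsup I(W;z)\le V(S)/2$.
2. For admissible matrices $C'$, the variables $Y^{C'}(v(z))$ are asymptotically jointly Gaussian, with means $V_{\le D}(S(C,C'))$ and covariances $V_{\le D}(S(C',C''))$.

*Proof.* Fix a typical sequence $\mathbf r$ and put $u_k=v(z_k)-\bar\psi_r$. Given $x$, the pairs $(w_k,u_k)$ are i.i.d. and $\mathbb Eu_k=0$. Moreover,
$$\mathbb E[u_kw_k\mid x]=\beta_r\hat x\ \text{ in Regime I},\qquad\mathbb E[u_kw_kw_k^{\mathsf T}\mid x]=\sqrt2\,\beta_r\,\hat x\hat x^{\mathsf T}\ \text{ in Regime II}.$$
Up to an additive constant, each coefficient of $Y^C_\ell$ is linear in each $w_k$ in Regime I, and in each $w_kw_k^{\mathsf T}$ in Regime II. Substituting these identities and using $\hat x^{\mathsf T}C\hat x\to S$ gives
$$\mathbb E_{\mathbb P_{\mathbf r}}Y^{[j]}\to V_{\le D}(S)^j.$$

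Let $U=\sum_{j\le M}Y^{[j]}/j!$ and $e_{M,D}=\sum_{j\le M}V_{\le D}(S)^j/j!$. We have just shown that $\mathbb E_{\mathbb Q_r}[LU]\to e_{M,D}$. Lemma 1 gives $\mathbb E_{\mathbb Q_r}U^2\to e_{M,D}$. With Lemma 2,
$$\limsup\mathbb E_{\mathbb Q_r}(L-U)^2\le e^{V(S)}-e_{M,D}.$$
The right side vanishes as $M,D\to\infty$. By Lemma 1 and the generating function of the Hermite polynomials, $L$ converges in law under $\mathbb Q_r$ to
$$\exp\Big(\sum_\ell g^C_\ell-V(S)/2\Big),$$
where the $g_\ell^C$ are the Gaussian limits of Lemma 1. This convergence is joint with that of all the $Y_\ell^{C'}(u)$.

Le Cam's third lemma now gives (2) with $u$ in place of $v(z)$. Since $r-1=O_{\mathbb P}(p^{-1/2})$, Lemma 1(3) and the $L^2$ bound on $L$ remove the centering.

The same $L^2$ bound gives $\mathrm{KL}(\mathbb P_{\mathbf r}\|\mathbb Q_r)\to V(S)/2$, uniformly over typical $\mathbf r$. To prove (1), condition on the variable that equals $\mathbf r$ when $\mathbf r$ is typical and is constant otherwise. It is independent of $W$, so this can only increase $I(W;z)$.

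It remains to bound the atypical event, of probability $\pi$. On it, compare the conditional law of $Wx$ given $W$ with $\mathcal N(0,I_n)$. The contribution is at most
$$\pi\log\tfrac1\pi+\tfrac12\,\mathbb E\Big[\mathbf 1_{\rm atypical}\big(\|Wx\|^2-\log\det(WCW^{\mathsf T}/p)\big)\Big].$$
The expression in parentheses has a second moment polynomial in $p$, by Bartlett's decomposition. As $\pi\le e^{-c\log^2p}$, the contribution vanishes. ∎

## B. Proofs of Theorem 1 and Corollary 1

We return to $C_a=I+a\Delta$ with $a\in\{-1,0,1\}$, for which $S(C_a,C_b)=1+abs$. Write $A^a=A^{C_a}$ and $Y_a=Y^{C_a}$. Let $H_{a,\ell}$ be the vector of coefficients of the multilinear polynomial $Y^{C_a}_\ell$, and let $H_a=(H_{a,\ell})_{\ell\le D}$.

Let $\bar\nu_\pm$ be the law of $z$ in each class when $W$ is averaged out, and put $\bar\nu=\frac12(\bar\nu_++\bar\nu_-)$. These laws are mixtures over $r$ of the law of $n$ i.i.d. copies of $\sigma(r\xi)$.

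In both classes $\sqrt p(r^2-1)$ converges in law to $\mathcal N(0,2+2s)$. Also,
$$\mathrm{TV}\big(\mathcal N(0,r^2I_n),\mathcal N(0,r'^2I_n)\big)\le K\sqrt n\,|r-r'|\qquad\text{for $r,r'$ near }1.$$
Coupling the radii gives $\mathrm{TV}(\bar\nu_+,\bar\nu_-)\to0$. Since $\bar\nu_\pm\le2\bar\nu$, we get $\mathrm{KL}(\bar\nu_\pm\|\bar\nu)\to0$.

Put $\varepsilon=p^{-1/2}\log p$, and let $\eta_p\to0$ slowly enough. Call $(W,O)$ *good* if the following hold for all $a,b$ and all $\ell\le D$.

- **(G1)** $\|W\|\le K\sqrt p$ and $\max_{k,l}|A^a_{kl}|\le\varepsilon$. In Regime I, also $\|A^a\|\le\eta_p$.
- **(G2)** $|\langle H_{a,\ell},H_{b,\ell}\rangle-V_\ell(1+abs)|\le\eta_p$.
- **(G3)** With standard Gaussian inputs, $Y^{C_a}_\ell$ has fourth cumulant at most $\eta_p$.
- **(G4)** With probability at least $1-\eta_p$ over $(r,z)$ under $\bar\nu$, we have $|Y_a(v(z))-Y_a(v(z)-\bar\psi_r\mathbf 1)|\le\eta_p$.

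The pair $(W,O)$ is good with probability tending to one. Condition (G1) is standard. The inner product in (G2) is a bounded multiple of a U-statistic in the rows of $W$, with a kernel of bounded variance, and Lemma 1 gives its mean. The cumulant in (G3) is nonnegative, and its mean is at most $\mathbb EY^4-3(\mathbb EY^2)^2\to0$. Condition (G4) follows from Lemma 1(3).

**Lemma 4.** Let $(W,O)$ and $(W,O')$ be any deterministic sequences of good pairs, and use primes for objects built from $O'$. Under $\bar\nu$, the variables $Y_a(v(z))$ and $Y_b'(v(z))$ are asymptotically jointly centered Gaussian. Their covariances are the inner products of their coefficient vectors.

*Proof.* Pass to a subsequence along which the inner products converge. For Gaussian inputs, the claim follows from (G2), (G3) and (T1). By (G1), all influences are $O(n^{-1}\log^{2D}p)$. Given $r\to1$, apply (T2) to linear combinations, with the inputs $v(z_k)-\bar\psi_r$, whose variance tends to one. Finally use (G4). ∎

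From now on, $\alpha<\alpha_*$ in Regime II. Let $[t]_R$ be $t$ clipped to $[-R,R]$. Define the *surrogate laws*
$$d\tilde\nu_a=Z_a^{-1}\exp\big([Y_a(v(z))]_R\big)\,d\bar\nu,$$
where $Z_a$ is the normalizing constant. The law $\tilde\nu_0$ does not depend on $O$. For $a=\pm1$,
$$\mathbb E\,\mathrm{KL}(\nu_a\|\tilde\nu_a)=I(W;z\mid O)+\mathrm{KL}(\bar\nu_a\|\bar\nu)-\mathbb E[Y_a]_R+\mathbb E\log Z_a .$$
Lemma 3 controls the first and third terms, and Lemma 4 the fourth. Let $p\to\infty$ and then $R\to\infty$. The right side is then at most $V/2-V_{\le D}+V_{\le D}/2$, evaluated at $1+s$. Therefore
$$\lim_{D\to\infty}\limsup_{R\to\infty}\limsup_{p\to\infty}\ \mathbb E\,\mathrm{KL}(\nu_a\|\tilde\nu_a)=0.\tag{5}$$

*Proof of Theorem 1.* By (5) and Pinsker's inequality, we may replace $\nu_\pm$ by $\tilde\nu_\pm$. By Lemma 4, $\mathrm{TV}(\tilde\nu_+,\tilde\nu_-)$ converges in probability to a constant. As $R\to\infty$ and then $D\to\infty$, this constant tends to the total variation between two Gaussian shifts at squared distance
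$$d^2=2V(1+s)-2V(1-s).$$
That total variation is $1-2\mathcal Q(d/2)$, which gives both formulas. If $\lambda_2=1$, then $d\to\infty$ as $\alpha\uparrow\alpha_*$. The last claim follows because discarding features cannot decrease the oracle error. ∎

*Proof of Corollary 1.* Suppose first that $n=o(p)$. Then $WC_aW^{\mathsf T}/p=I+o_{\mathbb P}(1)$ and $\|W\mu_a\|^2/p=O_{\mathbb P}(n/p)$. Removing the means and rescaling each $C_a$ to trace $p$ changes the law of $Wx$ given $W$ by $o_{\mathbb P}(1)$ in total variation. So we may take both classes centered and admissible.

If $\sigma$ is even, Lemma 2 with $\alpha=0$ gives $\mathrm{TV}(\mathbb P_{\mathbf r},\mathbb Q_r)\to0$. Moreover $\mathrm{TV}(\mathbb Q_r,\mathbb Q_1)\to0$ in probability. Both joint laws of $(W,z)$ therefore approach $\mathbb Q_1$, which proves the first claim.

If $\lambda_1>0$, keep only $\lfloor\kappa\sqrt p\rfloor$ features, so that the reduction above applies. By Lemma 3, $Y^{C_1}-Y^{C_2}$ is asymptotically Gaussian in each class. Its variance and the gap between its two means both equal
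$$\tfrac12\lambda_1^2\kappa^2\lim\tfrac1p\operatorname{tr}(C_1-C_2)^2.$$
Threshold this statistic at the midpoint and let $\kappa\to\infty$. ∎

## C. Proof of Theorem 2

We need a spherical integral bound with the exact constant. Its proof adapts the method of Chatterjee (2007).

**Lemma 5.** Let $M$ be deterministic and symmetric, with $\|M\|_F=O(1)$ and $\|M\|\to0$. Uniformly for $|t|\le Kp$,
$$\log\mathbb E_O\,e^{t\operatorname{tr}M\Delta}\le s\,t^2\|M\|_F^2/p+o(p).$$

*Proof.* Put $\phi=\operatorname{tr}M\Delta$ and $U=\|M\Delta-\Delta M\|_F\le2\|M\|_F$. Let $\partial_{ij}$ be the derivative along $O\mapsto e^{uE_{ij}}O$, where $E_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$. Since $\operatorname{tr}\Delta=0$, direct computation gives
$$\sum_{i<j}\partial_{ij}^2\phi=-2p\phi,\qquad\sum_{i<j}(\partial_{ij}\phi)^2=2U^2.$$
Integration by parts yields
$$\mathbb E[\phi e^{t\phi}]=\frac tp\,\mathbb E[U^2e^{t\phi}],\qquad\mathbb EU^2=p\,\mathbb E\phi^2 .$$
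The first identity shows that $1\le\mathbb Ee^{t\phi}\le e^{O(p)}$ for $t=O(p)$.

The matrix $\Delta$ is isotropic in the space of traceless symmetric matrices, which has dimension $(p-1)(p+2)/2$. Hence $\mathbb EU^2\le2s\|M\|_F^2+o(1)$.

The function $U$ is $4\|M\|$-Lipschitz in $O$. By (T3), it exceeds its mean by a fixed amount with probability at most $e^{-cp/\|M\|^2}$. By the Cauchy–Schwarz inequality, this event remains negligible under the weight $e^{t\phi}$. So for $t\ge0$,
$$\frac d{dt}\log\mathbb Ee^{t\phi}\le\frac tp\big(2s\|M\|_F^2+o(1)\big).$$
Integrate in $t$, and apply the same bound to $-M$. ∎

**The learnable part of the signal.** Put $B=W\Delta W^{\mathsf T}/p$ and $m=H_{1,1}-H_{0,1}$. By (G2), $\|m\|^2\to\theta$. Explicitly,
$$m=\lambda_1(B_{kl})_{k<l}\ \text{ in Regime I},\qquad m=\sqrt{\lambda_2/2}\,(B_{kk})_k\ \text{ in Regime II}.$$
For two rotations $O,O'$ we have
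$$\langle m,m'\rangle=\operatorname{tr}M'\Delta,\qquad M'=W^{\mathsf T}\Xi'W/p .$$
Here $\Xi'$ is $\lambda_1^2/2$ times the off-diagonal part of $B'$ in Regime I, and $\lambda_2/2$ times its diagonal part in Regime II. For good pairs, $\|M'\|\to0$ by (G1), and $\|\Xi'\|_F^2\to c_0\Theta/(2s)$.

We claim that $\|M'\|_F^2-\|\Xi'\|_F^2\to0$ in probability. In Regime I this follows from $\|A^0\|\to0$. In Regime II the difference is $\sum_{k\ne l}\Xi'_{kk}\Xi'_{ll}(A^0_{kl})^2+o(1)$. This sum is a bounded multiple of a U-statistic, whose kernel has bounded variance and mean tending to zero.

We add the condition $|\|M'\|_F^2-c_0\Theta/(2s)|\le\eta_p$ to the definition of a good pair. Lemma 5 then gives, for good $(W,O')$ and $|t|\le T$,
$$\mathbb E_O\,e^{t\langle m,m'\rangle}\le\exp\Big(\frac{\Theta t^2}{2T}+o(T)\Big).\tag{6}$$

**The part that cannot be learned.** For $a,b=\pm1$, write
$$\langle H_a-H_0,H_b'-H_0\rangle=ab\,\langle m,m'\rangle+\chi_{ab}(O,O'),$$
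where $\chi_{ab}$ collects the lengths $\ell\ge2$. It is zero in Regime I.

In Regime II, take $O$ and $O'$ independent. Then $\frac1p\operatorname{tr}C_aC_b'\to1$ in probability. The argument for (G2) shows that the four inner products at each length $\ell$ all tend to $V_\ell(1)$. Hence $\chi_{ab}\to0$ in probability.

Fix $\epsilon>0$. Call $W$ *regular* if, with conditional probability at least $1/2$ over $(O,O')$, both pairs are good and $\max_{a,b}|\chi_{ab}|\le\epsilon/2$. Then $W$ is regular with probability tending to one.

For $\ell\ge2$ and good pairs $(W,O)$ and $(W,\tilde O)$, telescope the product of the $\ell$ entries and use (G1):
$$\|H_{a,\ell}-\tilde H_{a,\ell}\|^2\le Kn^{\ell-2}\varepsilon^{2\ell-2}\|A^a-\tilde A^a\|_F^2\le K\frac{\log^{2D}p}{p}\|O-\tilde O\|_F^2 .$$
Thus $\chi_{ab}$ is $Kp^{-1/2}\log^Dp$-Lipschitz on good pairs. By (T3), for regular $W$,
$$\mathbb P_{O,O'}\Big(\text{both good},\ \max_{a,b}|\chi_{ab}|>\epsilon\Big)\le2e^{-cp^2/\log^{2D}p}\le e^{-p^{3/2}}.\tag{7}$$
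This probability is small enough to absorb any factor $e^{O(T)}$.

**The second moment in the surrogate model.** Let $\tilde{\mathbb P}$ be the law of $(W,O,y,\Sigma)$ when the columns are drawn from $\tilde\nu_{y_i}$. Put
$$\Gamma_{ab}=\int\frac{d\tilde\nu_a}{d\tilde\nu_0}\,\frac{d\tilde\nu'_b}{d\tilde\nu_0}\,d\tilde\nu_0\le e^{6R}.$$
For jointly Gaussian variables without clipping, this integral equals $\exp\langle H_a-H_0,H_b'-H_0\rangle$. The variances are bounded independently of $D$. By Lemma 4, for $R\ge R(\epsilon)$ and $p$ large, uniformly over good pairs,
$$\log\Gamma_{ab}\le ab\,\langle m,m'\rangle+\chi_{ab}+\epsilon.\tag{8}$$

Fix $\delta>0$. Let $\mathcal A$ be the event that $W$ is regular, $(W,O)$ is good, and $|\hat y^{\mathsf T}y|\ge\delta\sqrt T$. Given $(W,\Sigma)$, define a measure on pairs $(O,y)$ by
$$d\pi=\mathbf 1_{\mathcal A}\prod_i\frac{d\tilde\nu_{y_i}}{d\tilde\nu_0}(z_i)\;d\mathbb P(O,y),$$
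and let $|\pi|$ be its mass. Then $\tilde{\mathbb P}(\mathcal A)=\mathbb E|\pi|$, where $\Sigma\sim\tilde\nu_0^{\otimes T}$ given $W$. Testing against $\hat y\hat y^{\mathsf T}$ gives
$$\iint\Big(\frac{y^{\mathsf T}y'}T\Big)^2d\pi\,d\pi=\Big\|\int\frac{yy^{\mathsf T}}T\,d\pi\Big\|_F^2\ge\delta^4|\pi|^2 .$$
So the set $\{|y^{\mathsf T}y'|\ge\delta^2T/2\}$ has $\pi\otimes\pi$-measure at least $\delta^4|\pi|^2/2$. Integrating over $\Sigma$ and $W$,
$$\tilde{\mathbb P}(\mathcal A)^2\le2\delta^{-4}\,\mathbb E\Big[\mathbf 1\big\{W\text{ regular, both good},\ |y^{\mathsf T}y'|\ge\delta^2T/2\big\}\prod_i\Gamma_{y_iy_i'}\Big].$$
Now use (6), (7), (8) and $\mathbb P(y^{\mathsf T}y'=t)\le e^{-t^2/(2T)}$. The expectation is at most
$$e^{2\epsilon T+o(T)}\sum_{\delta^2T/2\le|t|\le T}e^{-(1-\Theta)t^2/(2T)}+e^{6RT-p^{3/2}}.$$
Choose $\epsilon=(1-\Theta)\delta^4/32$. Then $\tilde{\mathbb P}(\mathcal A)\le e^{-c_1T}$ for large $T$, where $c_1=(1-\Theta)\delta^4/64$ does not depend on $D$ or $R$.

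**Return to the true model.** The entropy inequality gives
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log2}{c_1T},\qquad\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac T2\sum_{a=\pm1}\mathbb E\,\mathrm{KL}(\nu_a\|\tilde\nu_a).$$
By (5), the right side of the inequality is arbitrarily small for suitable $D$ and $R$. Since regularity and goodness hold with probability tending to one, $\mathbb P(|\hat y^{\mathsf T}y|\ge\delta\sqrt T)\to0$. ∎

## D. Proof of Theorem 3

Here $\alpha$ is arbitrary. We condition on $(W,O)$ satisfying (G1)–(G3) with $D=2$. In Regime II we require two more properties, which also hold with probability tending to one:

- $\mathbf 1^{\mathsf T}m/\sqrt n\to0$;
- for a fixed partition of the features into boundedly many groups of size at most $p/4$, the restriction of $I+A^a$ to any two groups has its spectrum in a fixed compact subset of $(0,\infty)$.

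A column $\mathbf f$ of $F$ lies in a space of dimension $N=\binom n2$ in Regime I and $N=n-1$ in Regime II. Thus $N/T\to\gamma$.

**Lemma 6.** We have $\mathbf f=\mathbf f^0+y\,\tilde m+\mathbf e$, where $\mathbf f^0$ and $\tilde m$ are deterministic and $\|\tilde m\|^2\to\theta$. Given $y$, the vector $\mathbf e$ is centered and $\|\operatorname{Cov}\mathbf e-I\|\to0$. Moreover, for every $q\ge2$, vector $a$ and symmetric matrix $M$,
$$\|a^{\mathsf T}\mathbf e\|_q\le K_q\|a\|,\qquad\|\mathbf e^{\mathsf T}M\mathbf e-\mathbb E\,\mathbf e^{\mathsf T}M\mathbf e\|_q\le K_qN^{3/4}\|M\|.\tag{9}$$

*Proof.* Fix the class, and write $v_k=\psi(g_k)$ with $g\sim\mathcal N(0,I+A)$. On at most four coordinates, the density of $g$ relative to the standard Gaussian has a Hermite expansion with generating function $\exp(t^{\mathsf T}At/2)$. Its part of degree greater than $2j$ has $L^2$ norm $O(\varepsilon^{j+1})$.

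**Moments in Regime I.** For distinct indices, the expansion gives
$$\mathbb Ev_k=O(\varepsilon),\qquad\mathbb Ev_k^2v_l^2=1+O(\varepsilon),$$
$$\mathbb Ev_kv_l=\lambda_1A_{kl}+O(\varepsilon^2),\qquad\mathbb Ev_j^2v_kv_l=\lambda_1A_{kl}+O(\varepsilon^2),$$
$$\mathbb Ev_iv_jv_kv_l=\lambda_1^2(A_{ij}A_{kl}+A_{ik}A_{jl}+A_{il}A_{jk})+O(\varepsilon^3).$$
Since $n\varepsilon^2\to0$, we get $\|\tilde m-m\|\to0$.

Let $\Lambda$ have unit diagonal and off-diagonal entries $\lambda_1A_{kl}$. The covariance of $\mathbf f$ differs from $(\Lambda_{ik}\Lambda_{jl}+\Lambda_{il}\Lambda_{jk})_{i<j,\,k<l}$ by a matrix with absolute row sums $O(\varepsilon+n\varepsilon^2+n^2\varepsilon^3)=o(1)$. The comparison matrix is a compression of $\Lambda\otimes\Lambda$, so it is $I+o(1)$ in operator norm.

**Moments in Regime II.** By evenness, $\operatorname{Var}v_k=1+O(\varepsilon)$ and, for $k\ne l$,
$$\mathbb Ev_k=\sqrt{\lambda_2/2}\,A_{kk}+O(\varepsilon^2),\qquad\operatorname{Cov}(v_k,v_l)=\lambda_2A_{kl}^2+O(\varepsilon^3).$$
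The errors are negligible because $\sqrt n\,\varepsilon^2+n\varepsilon^3\to0$.

The fourth cumulant of a Gaussian quadratic form is $48$ times the trace of the fourth power of its matrix. So (G3) for $\ell=2$ shows that $(A_{kl}^2-\operatorname{tr}C^2/p^2)_{k\ne l}$ has vanishing norm. The constant part that remains is removed, up to $o(1)$, by projecting on $\mathbf 1^\perp$.

**Concentration.** Suppose that $cI\preceq I+A\preceq KI$. Write $g=g'+\sqrt c\,\boldsymbol\xi$, with $g'$ and $\boldsymbol\xi$ independent. For a function $U$ of $g$, let $U^{(k)}$ be its value after resampling $\xi_k$. Then
$$\|U-\mathbb EU\|_q^2\le K_q\sum_k\|U-U^{(k)}\|_q^2.\tag{10}$$
Indeed, Burkholder's inequality gives this bound for $U-\mathbb E[U\mid g']$. The gradient of $\mathbb E[U\mid g']$ is $c^{-1/2}\operatorname{Cov}(U,\boldsymbol\xi\mid g')$. By Bessel's inequality, its squared norm is at most $\operatorname{Var}(U\mid g')/c$. The Gaussian Poincaré inequality in $L^q$ completes the proof of (10).

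Inequality (10) first gives $\|a^{\mathsf T}(v-\mathbb Ev)\|_q\le K_q\|a\|$. Applied again, it bounds the fluctuations of quadratic forms in $v-\mathbb Ev$ by $K_q\|M\|_F$. In Regime II, apply these bounds to each pair of groups and sum. This proves (9) in that regime.

In Regime I, the vector $\mathbf e-\mathbf e^{(k)}$ is supported on the pairs containing $k$, with entries $(v_k-v_k^{(k)})v_l$. Since $\|\mathbb Ev\|\to0$, inequality (10) and the linear bound for $v$ give the first part of (9).

Let $\Pi_k$ be the projection on the pairs containing $k$. For $U=\mathbf e^{\mathsf T}M\mathbf e$,
$$|U-U^{(k)}|\le\|\mathbf e-\mathbf e^{(k)}\|\;\|\Pi_kM(\mathbf e+\mathbf e^{(k)})\|.$$
The $L^q$ norm of the right side is at most $K_q\sqrt n\,\|\Pi_kM\|_F$. The squares sum to at most $K_qn\|M\|_F^2\le K_qN^{3/2}\|M\|^2$, which proves the second part of (9). ∎

The next lemma uses the barrier method of Batson et al. (2012), which Chafaï & Tikhomirov (2018) applied to spectral edges. Their theorem needs concentration of projections of every large rank, and this fails for the products $v_kv_l$. We use a higher-order potential instead.

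**Lemma 7.** Let $\mathbf e_1,\dots,\mathbf e_T\in\mathbb R^N$ be independent and satisfy (9), with $\mathbb E\mathbf e_i\mathbf e_i^{\mathsf T}\preceq I$ and $N/T\to\gamma$. Then
$$\Big\|\frac1T\sum_i\mathbf e_i\mathbf e_i^{\mathsf T}\Big\|\le(1+\sqrt\gamma)^2+o_{\mathbb P}(1).$$

*Proof.* Fix $0<\phi<\sqrt\gamma/(1+\sqrt\gamma)$. Choose $1/(1-\phi)<\beta<\beta'$ with $\beta^2\phi^2<\gamma$. Put
$$S_i=\frac1T\sum_{l\le i}\mathbf e_l\mathbf e_l^{\mathsf T},\qquad u_i=\frac\gamma\phi+\frac{i\beta'}T,\qquad\phi_j(i)=\frac1T\operatorname{tr}(u_i-S_i)^{-j}.$$
At step $i+1$, let $R=(u_{i+1}-S_i)^{-1}$, $t_j=\frac1T\operatorname{tr}R^j$ and $q_j=\frac1T\mathbf e_{i+1}^{\mathsf T}R^j\mathbf e_{i+1}$.

We stop without performing this step if $\phi_{40}(i)>T$, or if $q_j>t_j+T^{-1/20}$ for some $j\le3$. When $\phi_{40}(i)\le T$, we have $\|R\|\le T^{1/20}$. By (9), the second cause of stopping then has conditional probability smaller than any power of $1/T$.

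Convexity gives $\phi_j(i)\ge t_j+j\beta't_{j+1}/T$. If $q_1<1$, the Sherman–Morrison formula shows that $S_{i+1}\prec u_{i+1}I$ and
$$T\big(\phi_j(i+1)-\phi_j(i)\big)\le-j\beta't_{j+1}+\frac{jq_{j+1}}{1-q_1}+\Psi_j.\tag{11}$$
Here $\Psi_j$ is a sum of boundedly many terms $(1-q_1)^{-l}q_{a_1}\cdots q_{a_l}$, with $l\ge2$, all $a_k\ge2$ and $\sum_k(a_k-1)=j$. In particular, $\Psi_1=0$ and $\Psi_2=q_2^2/(1-q_1)^2$.

We apply (11) for three values of $j$, up to the stopping time.

- For $j=1$, induction gives $\phi_1\le\phi+o(1)$, $q_1<1$ and $1/(1-q_1)\le\beta$.
- For $j=2$, the right side of (11) is at most $\beta^2(\phi_2+o(1))^2+o(1)$. The solution of $x'=\beta^2x^2$ with $x(0)=\phi^2/\gamma$ is finite on $[0,1]$. Hence $\phi_2$ stays bounded.
- For $j=40$, take conditional expectations. By (9), $\|q_a\|_k\le K_kt_a$. By Hölder's inequality and the bound on $t_2$, we have $t_a\le Kt_{41}^{(a-2)/39}$. The expected right side of (11) is thus at most $-40(\beta'-\beta-o(1))\,t_{41}+K(1+t_{41}^{38/39})\le K$.

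The stopped value of $\phi_{40}$ therefore has bounded expectation, and the first cause of stopping has probability $O(1/T)$. So $\|S_T\|<\gamma/\phi+\beta'$ with probability tending to one. Let $\phi\uparrow\sqrt\gamma/(1+\sqrt\gamma)$ and $\beta'\to1+\sqrt\gamma$. ∎

*Proof of Theorem 3.* Let $E=[\mathbf e_1,\dots,\mathbf e_T]$ and $X_t=(t\,\tilde my^{\mathsf T}+E)/\sqrt T$. Then $FP/\sqrt T=X_1P$. The columns $\mathbf x_i$ of $\sqrt TX_t$ are i.i.d. and centered, with covariance $I+t^2\tilde m\tilde m^{\mathsf T}+o(1)$.

Put $\mathbf u=\tilde m/\|\tilde m\|$ and $\theta_t=t^2\theta$. For $\operatorname{Im}\zeta>0$, let $R=(X_tX_t^{\mathsf T}-\zeta)^{-1}$, and let $R_i$ be the same resolvent without column $i$.

By Lemma 6, bounded quadratic forms in $\mathbf x_i$ have variance $o(N^2)$. Under this condition, the Marčenko–Pastur law holds (Bai & Zhou, 2008). Thus $\frac1T\operatorname{tr}R$ and $\frac1T\mathbf x_i^{\mathsf T}R_i\mathbf x_i$ converge to the same limit $\delta(\zeta)$ as for Gaussian columns. Consider the identity
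$$1+\zeta\,\mathbf u^{\mathsf T}R\mathbf u=\frac1T\sum_i\frac{\mathbf u^{\mathsf T}R_i\mathbf x_i\;\mathbf x_i^{\mathsf T}\mathbf u}{1+\mathbf x_i^{\mathsf T}R_i\mathbf x_i/T}.$$
Its denominators have modulus at least $\operatorname{Im}\zeta/|\zeta|$. By (9) and the Efron–Stein inequality, $\mathbf u^{\mathsf T}R\mathbf u$ has variance $O(1/T)$. Taking expectations gives
$$\mathbf u^{\mathsf T}R\mathbf u\to\Big(\frac{1+\theta_t}{1+\delta(\zeta)}-\zeta\Big)^{-1}.$$

Let $\bar{\mathbf x}$ be the mean of the columns. The same leave-one-out argument shows that $\mathbf u^{\mathsf T}R\bar{\mathbf x}$ has mean $o(1)$ and variance $O(1/T)$. Since $X_tPX_t^{\mathsf T}=X_tX_t^{\mathsf T}-\bar{\mathbf x}\bar{\mathbf x}^{\mathsf T}$, the resolvent identity shows that centering does not change the limit.

The spectral measure of $X_tPX_t^{\mathsf T}$ at $\mathbf u$ therefore has the same limit as in the Gaussian spiked covariance model. For $\theta_t>\sqrt\gamma$, that limit has a single atom above $(1+\sqrt\gamma)^2$ (Paul, 2007). Its location and mass are
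$$\varphi(t)^2=(1+\theta_t)\Big(1+\frac\gamma{\theta_t}\Big),\qquad\frac{1-\gamma/\theta_t^2}{1+\gamma/\theta_t}.$$
As $\Theta>1$, this applies to all $t$ near one.

By Lemma 7, applied given $y$ after a rescaling by $1+o(1)$, we have $\|EP\|/\sqrt T\le1+\sqrt\gamma+o_{\mathbb P}(1)$. The matrix $X_tP$ is a rank-one perturbation of $EP/\sqrt T$, so only its top singular value can carry the atom. Hence $\|X_tP\|\to\varphi(t)$. At $t=1$, the leading left singular vector $\hat{\mathbf u}$ satisfies
$$(\hat{\mathbf u}^{\mathsf T}\mathbf u)^2\to\frac{1-1/\Theta}{1+\gamma/\theta}.$$

Finally, $t\mapsto\|X_tP\|$ is convex, and $(\hat{\mathbf u}^{\mathsf T}\tilde m)(y^{\mathsf T}\hat y)/\sqrt T$ is a subgradient at $t=1$. This subgradient must converge to $\varphi'(1)=(\theta-\gamma/\theta)/\varphi(1)$. Therefore
$$\frac{(y^{\mathsf T}\hat y)^2}T\to\frac{\varphi'(1)^2}{\theta}\cdot\frac{1+\gamma/\theta}{1-1/\Theta}=\frac{\theta}{1+\theta}\Big(1-\frac1\Theta\Big).\qquad∎$$
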